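# The $M$ Most Probable Configurations from Approximate Max-Marginals: Tight Bounds for Parity Models under Non-Uniform ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The Best Max-Marginal First (BMMF) algorithm of Yanover and Weiss finds the $M$ most probable configurations of a graphical model from exact max-marginals. They suggested that an error bound on approximate max-marginals would give a provable approximate algorithm. We determine how much such a bound can give for binary models built from positive factors and parity checks.

Suppose that the model has $N$ variables and $n$ free bits, and that its log max-marginals are available to within $\varepsilon$ under every conditioning. A simple repair of BMMF then loses $O(\varepsilon n/\log n)$ in log-probability in polynomial time. Under the non-uniform Exponential Time Hypothesis (ETH) we prove that this is optimal, even for algorithms that see the whole model. On planar graphs we give an algorithm that loses $O(\varepsilon\sqrt N\log N)$ with $O(N)$ max-marginal calculations per configuration. Under the same hypothesis, this is optimal up to logarithmic factors for $M=1$ among polynomial-time algorithms that use $O(N)$ calculations.

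## 1 Introduction

Many applications of graphical models call for the $M$ most probable configurations (MPCs). When a junction tree can be built, Nilsson's algorithm [13] finds them. For other graphs, Yanover and Weiss [18] introduced BMMF, which needs only $2M$ calculations of the max-marginals (MMs), each under a set of constraints on single variables. They proved it correct for exact MMs and found that it works well with the MMs estimated by loopy belief propagation (BP). They closed by proposing to bound the error of these estimates and so obtain a provable approximate algorithm.

In this paper we ask what such a bound would buy. Suppose that under every set of constraints each MM is known to within a factor $e^{\varepsilon}$. How good are the configurations that can then be found?

For ordinary marginals the answer is encouraging. Sinclair and Jerrum [15] showed that crude estimates of conditional partition functions suffice for almost exact sampling, because backtracking stops the errors from adding up. This idea was recently applied to guided generation [14]. For maximization, the simple method fixes $\log n$ bits at a time and pays the error $n/\log n$ times. The same exponent appears in Stephens-Davidowitz's search-to-decision reduction for the shortest vector problem [16]. Feige and Jozeph [5] showed, under a complexity assumption, that estimating an optimum can be easier than finding a good solution, but their estimates need not remain accurate when variables are fixed. Later work on the MPCs has used linear programming [8, 1] and heuristic search [6]. We know of no earlier lower bound for an explicitly given model whose MMs are accurate under all constraints.

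We start with algorithms, and then prove two lower bounds that assume non-uniform ETH. The first and main one shows that the errors must add up: for models with parity factors and $n$ free bits, the best loss attainable in time $2^{\Theta(t)}$ is $\Theta(\varepsilon n/t)$, from polynomial to subexponential time. Thus the Sinclair–Jerrum theorem has no analogue for MMs. The second applies to planar models and to positive pairwise models of degree four. It shows that a polynomial-time algorithm using $T$ calculations of the MMs loses $\varepsilon N/\sqrt T$, up to logarithmic factors.

## 2 MPCs algorithms using approximate max-marginals

There are $N$ binary hidden variables. We write $\ell(x)=\ln\Pr(X=x|y)$ and let $m_k$ be the $k$th MPC. A *constraint set* $C$ consists of conditions $x(i)=j$. Its value is

$$V(C)=\max_{x\text{ satisfies }C}\ell(x),$$

and $C$ is *feasible* if $V(C)>-\infty$.

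An *$\varepsilon$-oracle* takes $C$ and returns a table with $2N$ entries. Entry $(i,j)$ is within $\varepsilon$ of $V(C\cup\{x(i)=j\})$, and equals $-\infty$ exactly when that value does. The largest entry, $\tilde V(C)$, is within $\varepsilon$ of $V(C)$. We take $\varepsilon\in(0,1]$ to be a rational with $O(\log N)$ bits. An algorithm is given the full model and may call the oracle adaptively. A list of distinct configurations $x_1,\dots,x_M$ has *loss* at most $\Delta$ if $\ell(x_k)\ge \ell(m_k)-\Delta$ for all $k$.

Our models are products of positive factors and explicit parity checks. The configurations of positive probability therefore form an affine space over $\mathbb F_2$. We call its dimension $n$ the *dimension* of the model, and assume $M\le 2^n$. The *graph* of the model joins variables that share a factor or a check. The lower bounds use three special types.

- **Soft parity models** are products of factors $\exp(\theta(-1)^{a\cdot x})$ with $a\in\mathbb F_2^N$. Here $n=N$.
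- **Planar code models** have positive unary factors, checks on at most three variables, and a planar graph.
- **Sparse pairwise models** have positive unary and pairwise factors and maximum degree at most four.

### 2.1 BMMF with a decoder

BMMF turns a table into a configuration by maximizing each row separately. With approximate tables this can lose arbitrarily much. If two variables strongly prefer to agree, and $00$ and $11$ are nearly tied, a tiny error can produce $01$.

We therefore replace this step by a *decoder*. A decoder has loss $\Delta$ if for every feasible $C$ it returns an $x$ that satisfies $C$ and has $\ell(x)\ge V(C)-\Delta$. The rest of the algorithm is that of [18]:

- Set $C_1=\emptyset$ and decode it to obtain $x_1$.
- For $k=2,\dots,M$, find the largest entry of the form $(i,1-x_s(i))$ in the tables of the current sets $C_s$, $s<k$. Set $C_k=C_s\cup\{x(i)=1-x_s(i)\}$, then add $x(i)=x_s(i)$ to $C_s$. Decode $C_k$ to obtain $x_k$.

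*Claim 1:* With a decoder of loss $\Delta$, the list has loss at most $\Delta+2\varepsilon$. The algorithm uses $M$ decodings and at most $2M$ other calls.

*Proof:* By induction, before iteration $k$ the sets $C_1,\dots,C_{k-1}$ partition the configurations, and $x_s$ satisfies $C_s$. Hence the outputs are distinct. Some $m\in\{m_1,\dots,m_k\}$ has not yet been output. It satisfies some $C_s$ and differs from $x_s$ in some variable, so one of the entries searched has true value at least $\ell(m_k)$. The chosen entry then has $V(C_k)\ge\ell(m_k)-2\varepsilon$. □

### 2.2 Two decoders

The first decoder is standard block decimation.

*Claim 2:* For every integer $b\ge1$ there is a decoder with loss $2\varepsilon\lceil n/b\rceil$ whose running time is $2^b$ times a polynomial in the size of the model.

*Proof:* Gaussian elimination gives at most $n$ variables that are free under $C$ and determine all the others. Split them into groups of at most $b$. For each group in turn, try all assignments and keep the one with the largest $\tilde V$. Each group lowers $V$ by at most $2\varepsilon$. □

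The second decoder uses the graph. A *schedule* is a partition of the variables into rounds $B_1,\dots,B_h$ such that the variables of $B_d$ lie in different components once the earlier rounds are deleted. We decide a whole round at once, using the Hadamard reconstruction attack of Dwork and Yekhanin [4].

*Claim 3:* Given a schedule, there is a polynomial-time decoder with at most $3N$ calls and loss $2\varepsilon\sum_d\sqrt{|B_d|}$. On planar graphs this gives loss $O(\varepsilon\sqrt N\log N)$.

*Proof:* Suppose the earlier rounds have been fixed. One call reveals which variables of $B_d$ have only one feasible value, and we fix these at no loss. Encode the other $w$ variables by signs $\sigma_i$. The maximization separates over components, so fixing them gives the value

$$V(\sigma)=a_0+\sum_{i=1}^w a_i\sigma_i$$

for some finite coefficients.

If $w>0$, take $w$ nonconstant columns of a Sylvester–Hadamard matrix of order $H\le2w$. Query each row $\sigma$ and put $\hat a_i=H^{-1}\sum_\sigma\sigma_i\tilde V(\sigma)$. The columns are orthogonal to each other and to the constant column, so Bessel's inequality gives $\sum_i(\hat a_i-a_i)^2\le\varepsilon^2$. Set $\sigma_i$ to the sign of $\hat a_i$. A wrong sign costs $2|a_i|\le2|\hat a_i-a_i|$. By Cauchy–Schwarz the round loses at most $2\varepsilon\sqrt w$, and it uses at most $1+2w\le3|B_d|$ calls.

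In a planar graph with $v$ vertices one can efficiently find at most $3\sqrt v$ vertices whose deletion leaves components of size at most $2v/3$ [12]. In phase $p=0,1,\dots$, consider the components with size in $(N(2/3)^{p+1},N(2/3)^p]$. There are at most $(3/2)^{p+1}$ of them. Schedule their separators, taking one vertex from each per round. This needs at most $3\sqrt{N(2/3)^p}$ rounds, so the phase contributes $O(\sqrt N)$ to $\sum_d\sqrt{|B_d|}$. No vertices remain after $O(\log N)$ phases. □

## 3 Lower bounds

*Non-uniform ETH* states that for some $\delta>0$, 3-SAT on $\nu$ variables requires circuits of size $2^{\delta\nu}$ for infinitely many $\nu$. By the sparsification lemma [11] we may restrict to formulas with at most a fixed constant times $\nu$ clauses. All formulas below are of this kind.

### 3.1 Block decimation is optimal

*Claim 4:* Assume non-uniform ETH. There are constants $\gamma,\mu>0$ with the following property. Let $\varepsilon=\varepsilon(n)$. Let $t(n)\ge\log_2n$ be nondecreasing, with $t(n)/n$ eventually nonincreasing and tending to $0$. Let $\mathcal A$ be a randomized algorithm that takes at most $2^{t(n)}$ steps on models of dimension $n$. Then for infinitely many $n$ there are a soft parity model of dimension $n$ and description length at most $n^\mu$, and an $\varepsilon$-oracle for it, such that with probability at least $0.9$ every configuration $x$ output by $\mathcal A$ satisfies

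$$\ell(x)\le\ell(m_k)-\gamma\,\frac{\varepsilon n}{t(n)}\qquad\text{for all }k\le2^{n/7}.\tag{1}$$

The same holds for planar code models.

The idea is to hide many disjoint affine subspaces in the model, giving higher probability to the points of smaller ones. A constraint set that leaves $d$ free bits always meets a hidden subspace of codimension a little below $d$. Finding a constraint set that meets one of much larger codimension will be computationally hard. The oracle can therefore answer from $d$ alone, which the algorithm already knows.

We need three lemmas. The first lets us treat both types of model together. A *parity sum* is a function $f(z)=\sum_e\theta_e(-1)^{a_e\cdot z}$ with rational coefficients.

*Planar lemma:* Given a parity sum $f$ on $\mathbb F_2^n$, one can construct in polynomial time a planar code model whose support is the image of $\mathbb F_2^n$ under an injective linear map, and in which the image of $z$ has probability proportional to $e^{f(z)}$.

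*Proof:* Draw $n$ horizontal wires that initially carry $z_1,\dots,z_n$. A step adds the value of one wire into an adjacent wire. Three steps exchange adjacent wires. Hence in $O(n^2)$ steps we can place any nonzero form $a_e\cdot z$ on a wire and then restore the initial values. Do this for each $e$ with $a_e\ne0$.

Cut each wire at the steps that update it, and make each piece a variable. Each step becomes a check on three variables. Give a piece carrying $a_e\cdot z$ the corresponding unary factor. Contracting each piece to a point gives a planar factor graph, and replacing each check by a triangle preserves planarity. □

The second lemma approximates the indicator of a set of witnesses by a short parity sum. It is a variant of the linear-length dot-product proofs of Bitansky et al. [2]. We prove the form we need, which controls every vector even when the formula is satisfiable.

*Indicator lemma:* For each $\nu$ there is a $D=\Theta(\nu)$ such that each formula $\varphi$ on $\nu$ variables has a set $S_\varphi\subseteq\mathbb F_2^D$ with the following properties. Membership in $S_\varphi$ is decidable in polynomial time, and $S_\varphi\ne\emptyset$ exactly when $\varphi$ is satisfiable. A randomized polynomial-time algorithm constructs from $\varphi$ a parity sum $g$ such that, with probability at least $1-2^{-D}$,

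$$|g(w)-\mathbf 1[w\in S_\varphi]|\le\eta:=\frac1{64D^4}\qquad\text{for all }w.\tag{2}$$

*Proof:* A clause requires $abc=0$, where $a,b,c$ are its negated literals. With a new bit $u$ this becomes $ab=u$ and $uc=0$. After padding, $\varphi$ becomes a system $p_i(v)q_i(v)=r_i(v)$, $i\le s$. Here $v\in\mathbb F_2^s$, $s=\Theta(\nu)$, and $p_i,q_i,r_i$ are affine.

For every $k\ge1$ there is a curve over $\mathbb F_{64}$ with genus at most $8^k$ and more than $\rho=7\cdot8^k$ rational points [10]. Take the least $k$ with $8^k\ge s$. Consider the functions whose only pole is at one chosen rational point and has order at most $2\cdot 8^k$, and evaluate them at $\rho$ other rational points. By Riemann–Roch this is a code of dimension at least $s$. Passing to a subcode and reordering coordinates gives a linear encoder $E:\mathbb F_{64}^s\to\mathbb F_{64}^\rho$ that copies its input to the first $s$ coordinates. Coordinatewise products of two codewords lie in the code $\mathcal K$ defined by pole order at most $4\cdot8^k$. Nonzero words of $\mathcal K$ have weight at least $3\rho/7$.

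Identify $\mathbb F_2^s\times\mathbb F_{64}^\rho$ with $\mathbb F_2^D$, where $D=s+6\rho$. Let $S_\varphi$ consist of the pairs $w=(v,h)$ such that

1. $h\in\mathcal K$ and $h_i=r_i(v)$ for $i\le s$;
2. $h$ is the coordinatewise product of $E(p(v))$ and $E(q(v))$.

Such an $h$ exists exactly when $v$ solves the system.

Condition 1 is a system of affine equations over $\mathbb F_2$. Consider the test that checks a random linear combination of these equations and a random coordinate of condition 2. It always accepts members of $S_\varphi$. If condition 1 fails, it rejects with probability at least $1/2$. If only condition 2 fails, the two sides differ by a nonzero word of $\mathcal K$, and it rejects with probability at least $3/7$. For fixed coins, its outcome depends on $1+3\cdot6=19$ affine functions of $w$.

Repeat the test $O(\log D)$ times, so that nonmembers pass with probability at most $\eta/2$. For fixed coins, the indicator of passing is a function of $O(\log D)$ parities. Its Fourier expansion is thus a parity sum of polynomial length. Let $g$ be the average of these sums over $O(D/\eta^2)$ independent choices of the coins. Hoeffding's inequality and a union bound over $w$ give (2). □

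The third lemma says that for many dimensions it is hard to learn even a few linear equations about a witness. That partial information about witnesses can speed up search is a familiar idea; see [9].

Randomized algorithms with advice can be simulated by circuits with polynomial overhead. Our hypothesis therefore gives a constant $\beta\in(0,1)$ such that no such algorithm decides satisfiability within time and advice $2^{3\beta D}$ for all large $\nu$. Let $a$ be an absolute constant, to be chosen below, and put

$$\tau=\lceil t(2D)\rceil,\qquad \kappa=\lceil(a+2)\tau/\beta\rceil .$$

Then $2^\tau\ge2D$ and $\kappa=o(D)$.

An *instance of dimension $c$* is a pair $(\varphi,W)$, where $W\subseteq\mathbb F_2^D$ is an affine space of dimension $c$ containing exactly one point of $S_\varphi$. We call this point the *solution*. A circuit *shrinks* the instance if it outputs an affine subspace of $W$ that has dimension at most $c-\kappa$ and contains the solution. Call $c\in\{\kappa,\dots,D\}$ *hard* if there is a distribution on instances of dimension $c$ under which every circuit of size at most $2^{a\tau}$ shrinks the instance with probability less than $2^{-a\tau}$.

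*Hard dimensions lemma:* Under non-uniform ETH, for infinitely many $\nu$ at least $\beta D$ dimensions are hard.

*Proof:* Suppose that for all large $\nu$ fewer are hard. Let $c\ge\kappa$ be a dimension that is not hard. For every set of instances of dimension $c$, some circuit of size $2^{a\tau}$ shrinks at least a $2^{-a\tau}$ fraction of the set. There are at most $2^{2D^2}$ instances. Choosing circuits greedily, we find at most $2D^2\,2^{a\tau}\le2^{(a+2)\tau}$ circuits such that each instance is shrunk by one of them. Take these lists as advice.

We search for the solution of $(\varphi,W)$ recursively. If $W$ is a point, test it. If $\dim W$ is hard or less than $\kappa$, split $W$ into two parallel halves and recurse on both. Otherwise run the listed circuits, and recurse on every output that is an affine subspace of $W$ of dimension at most $\dim W-\kappa$. Some branch always retains the solution.

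The dimension decreases along every path. A path therefore has at most $\beta D+\kappa$ binary splits and at most $D/\kappa$ other branchings. The number of leaves is at most

$$2^{\beta D+\kappa}\,2^{(a+2)\tau D/\kappa}\le2^{2\beta D+o(D)},$$

and the work per node is $2^{o(D)}$. These bounds hold even if $(\varphi,W)$ is not an instance.

By Valiant and Vazirani [17], one can sample an affine space that contains exactly one point of any given nonempty subset of $\mathbb F_2^D$ with probability $\Omega(1/D)$. Searching $O(D)$ such spaces decides satisfiability in time $2^{2\beta D+o(D)}$. This contradicts the choice of $\beta$. □

*Proof of Claim 4:* Take a large $\nu$ given by the last lemma.

**Levels.** At least $\beta D/2$ hard dimensions lie in $[\beta D/2,D]$. A constant number of intervals $[u,5u/4]$ with $\beta D/2\le u\le D$ cover this range, so one of them contains $\Omega(D)$ hard dimensions. From it choose hard dimensions $c_1<\dots<c_L$ with consecutive gaps at least $\kappa+2$ and $L=\Omega(D/\kappa)$. Put $n=\lfloor3u/2\rfloor$ and $R=n^2$.

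Then $n=\Theta(D)$, $n\le2D$ and $n-c_L\ge n/7$. The assumptions on $t$ give $t(n)\le\tau=O(t(n))$. Hence $L=\Omega(n/t(n))$, with a constant that depends only on $a$ and $\beta$.

**The model.** Independently for each level $j$, draw $(\varphi_j,W_j)$ from the hard distribution for $c_j$. Let $w_j$ be its solution, and construct $g_j$ by the indicator lemma. Draw independent uniformly random affine maps $\pi_{j,r}:\mathbb F_2^n\to W_j$ for $r=1,\dots,R$. With $\lambda=\varepsilon/2$, define

$$f(z)=\lambda\sum_{j,r}j\,g_j(\pi_{j,r}(z)),\qquad F(z)=\sum_{j,r}j\,\mathbf 1[\pi_{j,r}(z)=w_j].$$

The function $f$ is a parity sum. Our model is the distribution proportional to $e^{f}$, written either as a soft parity model or through the planar lemma. It is built in time $D^{O(1)}$ without knowing the $w_j$. The exponent does not depend on $a$, since $L\le n$. In both forms, a constraint set restricts $z$ to the empty set or to an affine subspace $Q$, which Gaussian elimination computes.

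Call the construction *good* if every $g_j$ satisfies (2) and the following hold.

- (G1) Every $\pi_{j,r}$ is onto.
- (G2) The sets $\pi_{j,r}^{-1}(w_j)$ are pairwise disjoint.
- (G3) For every $j$ and every affine $Q$ with $\dim Q\ge c_j+2$, some $\pi_{j,r}$ maps $Q$ onto $W_j$.

A random affine map from dimension $d$ to dimension $c$ fails to be onto with probability less than $2^{c-d}$. So (G1) fails with probability at most $n^32^{-n/7}$. A given point lies in two given sets of (G2) with probability at most $2^{-2u}$, so (G2) fails with probability at most $n^62^{n-2u}$. For (G3) it suffices to consider linear subspaces of dimension exactly $c_j+2$. There are at most $2^{n^2}$ of these, so (G3) fails with probability at most $n2^{n^2}4^{-R}$. Thus the construction is good with probability $1-o(1)$.

In a good construction $|f-\lambda F|\le\lambda L^2R\eta\le\lambda/4$ everywhere. Moreover

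$$\sum_ze^{\lambda F(z)}=2^n+\sum_jR\,2^{n-c_j}(e^{\lambda j}-1),$$

which does not depend on the random choices. Fix a rational $\zeta$ within $\lambda/2$ of the logarithm of this number. The log partition function of the model is within $3\lambda/4$ of $\zeta$, so

$$|\ell(z)-(\lambda F(z)-\zeta)|\le\lambda\qquad\text{for all }z.\tag{3}$$

**The default run.** Let $J(d)$ be the number of levels $j$ with $c_j+2\le d$. For a table entry whose subspace is $Q$, define the *default answer* to be

$$\lambda J(\dim Q)-\zeta,$$

or $-\infty$ if $Q$ is empty. Run $\mathcal A$ for at most $2^{t(n)}$ steps with these answers. Record the nonempty subspaces of all entries of all its calls. Also record each output of positive probability, as a subspace of dimension $0$. This gives at most $(2N+1)2^\tau$ subspaces.

Say that level $j$ is *exposed* if some recorded $Q$ with $\dim Q\le c_j-\kappa$ has $w_j\in\pi_{j,r}(Q)$ for some $r$. Let $e_j$ be the probability of this event.

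Given the instance $(\varphi_j,W_j)$, we can draw everything else, perform the default run, and output $\pi_{j,r}(Q)$ for a random recorded $Q$ and a random $r$. This shrinks the instance with probability at least $e_j/((2N+1)2^\tau R)$. All the other choices can be made independently of the given instance, by specifying its maps in coordinates on $W_j$. We may therefore fix them without lowering the success probability. The result is a circuit of size $(2^\tau D)^{O(1)}=2^{O(\tau)}$.

Choose $a$ large enough that this size is at most $2^{a\tau}$ and that $(2N+1)2^\tau R\,2^{-a\tau}\le1/(100n)$. Since $c_j$ is hard, $e_j\le1/(100n)$. Hence with probability at least $0.99-o(1)$ the construction is good and no level is exposed. Fix a good construction for which, over the coins of $\mathcal A$, no level is exposed with probability at least $0.9$.

**The oracle.** For each entry, the oracle returns the default answer if it is accurate to within $\varepsilon$, and an accurate rational otherwise. This is an $\varepsilon$-oracle under all constraints.

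Consider coins for which no level is exposed. Let $Q$ be recorded, with $d=\dim Q$ and $J=J(d)$. By (G3), $\max_QF\ge J$. Every level $j\ge J+2$ has

$$c_j\ge c_{J+1}+\kappa+2>d+\kappa,$$

so $Q$ misses all the sets $\pi_{j,r}^{-1}(w_j)$ of that level. By (G2), $\max_QF\le J+1$. Now (3) shows that the default answer has error at most $2\lambda=\varepsilon$. The run with the oracle is therefore identical to the default run.

An output $z$ of positive probability has dimension $0\le c_j-\kappa$ for every $j$. As no level is exposed, $F(z)=0$ and $f(z)\le\lambda/4$. By (G1), at least $2^{n/7}$ points have $F=L$, and they have $f\ge\lambda(L-1/4)$. The difference is at least $\lambda(L-1/2)=\Omega(\varepsilon n/t(n))$, which proves (1). □

A consequence of Claims 1, 2 and 4 is a threshold for the accuracy of the MMs. For polynomial $M$, an accuracy of $\varepsilon=O(\log n/n)$ gives the MPCs to within a constant factor in polynomial time. If $\varepsilon n/\log n\to\infty$, then under non-uniform ETH no polynomial-time algorithm guarantees this.

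### 3.2 Planar and pairwise models

The planar models of Claim 4 have polynomially more variables than dimensions, so they force only a loss of $\varepsilon N^{\Omega(1)}$. We now obtain a sharper bound in terms of the number of calls. It also covers pairwise models.

*Claim 5:* Assume non-uniform ETH. There is a constant $\mu'$ such that the following holds for any $\varepsilon=\varepsilon(N)$ and $T=T(N)\ge1$. No randomized polynomial-time algorithm with at most $T$ calls can, for every planar code model and every $\varepsilon$-oracle, output with probability at least $2/3$ an $x$ with

$$\ell(x)\ge\ell(m_1)-\frac{\varepsilon N}{\sqrt T\,(\log_2N)^{\mu'}}.\tag{4}$$

The same holds for sparse pairwise models.

The claim also applies to lists, since we can select the best member of a list. The proof hides one input among many fixed ones and adds noise so that the oracle can ignore it. The noise is in the spirit of private data analysis [3], and the covering step resembles that of [7].

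*Proof:* Suppose that $\mathcal A$ is such an algorithm. We may assume $T\le N^{O(1)}$.

**Blocks.** The standard reductions, through formulas in which each variable occurs at most three times, turn $\varphi$ into a graph of degree at most four whose independence number decides $\varphi$. Pad it to $K=\Theta(\nu)$ vertices, with $K$ depending only on $\nu$. The maximizers of

$$f(z)=\sum_iz_i-2\sum_{\text{edges }ij}z_iz_j,\qquad z\in\{0,1\}^K,$$

are the maximum independent sets. This function is integer valued and $|f|\le B:=4K$. Any positive multiple of it defines a sparse pairwise model or, by the planar lemma, a planar code model.

A *block* is such a model together with a feasible constraint set. In the pairwise case we substitute the constraints and delete their variables. In the planar case we impose them as checks on one variable. A block has at most $P=K^{O(1)}$ variables and dimension at most $K$, and there are $2^{K^{O(1)}}$ blocks.

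Let $\mathsf{SIZE}(k)$ be the size of the smallest circuit that maximizes $f$ on every block of dimension at most $k$. Put $L=2^{\lceil K^{1/3}\rceil}$, $N=PL$ and $b=\lceil K^{2/3}\rceil$. We will show that for $b\le k\le K$,

$$\mathsf{SIZE}(k)\le N^{O(1)}\left(\mathsf{SIZE}(k-b)+(2P+1)^b\right).\tag{5}$$

Exhaustive search handles $k<b$. Iterating (5) then gives $\mathsf{SIZE}(K)\le2^{O(K^{2/3}\log K)}$, which contradicts the hypothesis.

**The model and its oracle.** Fix any distribution on blocks of dimension at most $k$, and draw $L$ independent blocks with objectives $f_1,\dots,f_L$. Put

$$\Lambda=\lceil60B\sqrt T\rceil,\qquad\lambda=\varepsilon/(\Lambda+2B+3).$$

Take the disjoint union of the blocks with weight $\exp(\lambda\sum_if_i)$, padded to $N$ variables by isolated ones. Let $n$ be its dimension.

The log partition function is $n\ln2+\lambda\sum_i\zeta_i$, where $e^{\lambda\zeta_i}$ is the average of $e^{\lambda f_i}$ over the support of block $i$. Thus $|\zeta_i|\le B$. Round $\zeta_i$ toward zero to a multiple $\zeta_i'$ of $1/L$, and let $\omega$ be $n\ln2$ rounded to within $\lambda$. For feasible $C$, let $v_i(C)$ be the maximum of $f_i$ under $C$, and define the integer

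$$U(C)=\sum_iv_i(C)-\Big\lfloor\sum_i\zeta_i'\Big\rfloor .$$

Then $|V(C)-(\lambda U(C)-\omega)|\le3\lambda$. Every finite entry of the true table for $C$ is within $2\lambda B$ of $V(C)$, because one more constraint affects at most one block.

For each $C$ draw an independent integer $\xi_C$ with probabilities proportional to $q(\xi)^2$, where $q(\xi)=\max(\Lambda-|\xi|,0)$. Let the oracle return $\lambda(U(C)+\xi_C)-\omega$ in every finite entry. For every outcome of the noise this is an $\varepsilon$-oracle.

Since $PB=K^{O(1)}$ and $K\le(\log_2N)^3$, the loss in (4) is at most $\lambda L/4$ for a suitable absolute $\mu'$. Each block that is not solved exactly costs at least $\lambda$. So with probability at least $2/3$, $\mathcal A$ solves at least three quarters of the blocks. In particular, it solves some fixed position $i^*$ with probability at least $1/2$.

**Ignoring one block.** Change the oracle by omitting $i^*$ from both sums in $U$. This shifts $U(C)$ by an integer $s$ with $|s|\le2B+1\le3B$.

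We have $\|q\|_2^2\ge2\Lambda^3/3$ and $\|q-q(\cdot-s)\|_2^2\le2\Lambda s^2$. The noise distribution and its shift therefore have Hellinger affinity

$$\frac{\sum_\xi q(\xi)q(\xi-s)}{\|q\|_2^2}\ge1-\frac{3s^2}{2\Lambda^2}\ge1-\frac{14}{3600\,T}.$$

Fix the blocks and the coins of $\mathcal A$. The bound holds for each new call given any common history, and a repeated call repeats its answer. By induction on the calls, the two transcripts have affinity $\alpha\ge1-14/3600$. Their total variation distance is at most $\sqrt{1-\alpha^2}<0.1$. Hence with the changed oracle, and with its limits on time and calls enforced, $\mathcal A$ still solves block $i^*$ with probability at least $0.4$.

**The circuit.** Draw the noise in the order in which new calls are made. By averaging, fix this sequence, the coins and the other $L-1$ blocks so that the success probability over block $i^*$ is still at least $0.4$.

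To simulate the changed oracle we need feasibility tests, the dimension $n$, and the values $\zeta_i'$ and $v_i(C)$ for $i\ne i^*$. Gaussian elimination gives the first two, and the $\zeta_i'$ are stored. For $v_i(C)$ there are two cases.

- If $C$ lowers the dimension of block $i$ by less than $b$, then on that block it is equivalent to fewer than $b$ of its constraints. We look the value up in a stored table with at most $(2P+1)^b$ entries.
- Otherwise the constrained block has dimension at most $k-b$, and we use a circuit of size $\mathsf{SIZE}(k-b)$.

There are $N^{O(1)}$ such evaluations. We thus obtain a circuit, of size bounded as in (5), that solves a random block from the given distribution with probability at least $0.4$.

Apply this repeatedly to the uniform distribution on the blocks not yet solved. After $K^{O(1)}$ repetitions, every block of dimension at most $k$ is solved by one of the circuits. Running all of them and keeping the best feasible output proves (5). □

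With $T=3N$, Claim 5 shows that the planar decoder of Claim 3 is optimal up to logarithmic factors. With $T=2M$, the budget of BMMF, it forces a loss of $\varepsilon N/\sqrt M$ up to logarithmic factors, even on sparse pairwise models.

## 4 Discussion

An error bound on the MMs does give a provable approximate MPCs algorithm, as Yanover and Weiss anticipated. Under non-uniform ETH, however, the error is multiplied by $\Theta(n/\log n)$ in the worst case for polynomial-time algorithms. Backtracking, randomization and inspection of the factors cannot avoid this.

Our lower bounds concern what follows from accuracy alone. The oracles are constructed for the purpose, and they answer only for the given model under constraints, as in BMMF. We do not claim that loopy BP makes these particular errors. A better general guarantee for loopy BMMF would have to use some property of BP beyond the size of its errors.

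Two questions remain open. Claim 4 uses parity factors, and we do not know whether the factor $n/\log n$ is also necessary for pairwise models. Claim 5 is tight on planar graphs for a linear number of calls, and we do not know whether a larger polynomial number of calls can bring the loss substantially below $\varepsilon\sqrt N$.
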